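# A JUMP MODEL FOR THE DYNAMICS OF CLASSIFICATION ALGORITHMS, AND THE EXACT SPEED OF CONVERGENCE OF THE PERCEPTRON

Claude

*Autonomous unpublished manuscript*

Constant-step algorithms that learn a linear classification from exact labels are considered in the case when the inputs have a density, so that no gap separates the classes. Their long-run dynamics is shown to be described by a Markov jump process. For the perceptron, hinge and softmax algorithms, with any step and any number of classes, this model gives the exact asymptotic error $\beta k^{-1/3}$ after $k$ steps, together with the limit distribution of the mismatch. For the two-class perceptron in dimension $m\ge3$, the mean number of steps needed to reach angular accuracy $\varepsilon$ is proved to be asymptotic to $\mathrm{const}\cdot\varepsilon^{-3(m-1)/(m+1)}$, with a constant independent of the step.

## 1. Introduction

The simplest of the algorithms studied here is the perceptron

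$$c_k=c_{k-1}+\gamma\,1\{y_kc_{k-1}^T\varphi_k\le0\}\,y_k\varphi_k,\qquad y_k=\operatorname{sign}c_*^T\varphi_k,\tag{1}$$

where the inputs $\varphi_k\in R^m$ are independent and identically distributed, $c_*$ is an unknown unit vector, and $\gamma>0$ is the step.

Derevitskii and Fradkov [1] introduced two models of adaptation algorithms, an ordinary and a stochastic differential equation. Their purpose was to find the practical speed of convergence, that is, how many steps an algorithm needs on average to reach a given accuracy. For (1) with spherically symmetric inputs, their deterministic model converges exponentially and gives a number of steps of order $\gamma^{-1}\ln(1/\varepsilon)$.

This answer is justified when $\varepsilon$ is fixed and $\gamma\to0$. It does not describe an algorithm that keeps running with a fixed step. Corrections then become rare, and each is as large as the mismatch it is meant to remove, whereas both models of [1] rest on the accumulation of many small corrections.

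We construct a third model, in which the individual corrections are retained. It determines the long-run behavior of (1), including its practical speed of convergence. It applies equally to stochastic gradient descent with the hinge or cross-entropy loss.

## 2. The Jump Model

Let $m\ge3$ and $K\ge2$. The class $y$ of an input $\varphi\in R^m$ is the index $i\le K$ that maximizes $w_i^T\varphi$. Put

$$n_{ij}=(w_i-w_j)/\sqrt2,\qquad H_{ij}=n_{ij}^\perp,\qquad F_{ij}=\{\xi\in H_{ij}:\ n_{il}^T\xi>0\ \text{ for } l\ne i,j\}.$$

Thus $F_{ij}=F_{ji}$ is the boundary between classes $i$ and $j$. Two conditions are assumed throughout.

**(I)** The vectors $w_1,\dots,w_K$ are the distinct vertices of a convex polytope whose two-dimensional faces are all triangles.

**(II)** The inputs are independent, with a common density $p(\varphi)\le Ce^{-\alpha\|\varphi\|}$, $\alpha>0$. The density is bounded away from zero near the origin and is continuous at almost every point of each hyperplane $H_{ij}$.

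Condition (I) holds for two classes, for affinely independent $w_i$, and for any number of unit vectors in general position. Condition (II) holds for finite mixtures of nondegenerate normal laws and for every log-concave density whose support has the origin as an interior point.

The state $c$ is a $K$-tuple of vectors of $R^m$ with zero sum. Translating and dilating the $w_i$, we take $c_*=(w_1,\dots,w_K)$ to be such a tuple, of norm one. Let $J_{ij}\varphi$ be the tuple with $\varphi/\sqrt2$ in place $i$, $-\varphi/\sqrt2$ in place $j$, and zeros elsewhere. For $j\ne y$ define $z_j=J_{yj}\varphi$ and the margin $a_j=c^Tz_j$. The probability of error is $\mathcal E(c)=P\{\min_ja_j\le0\}$. One step of the algorithm has the form

$$c\longmapsto c+\gamma\sum_{j\ne y}\psi_jz_j,\tag{2}$$

where the $\psi_j\ge0$ are Borel functions of $y$ and the margins. They are tied to a nonincreasing function $\psi:R\to[0,1]$, $\psi(a)\le Ce^{-\alpha a}$, by the conditions

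$$\psi(a_j)\Big[1-\sum_{l\ne j,y}\psi(a_l)\Big]\le\psi_j\le\psi(a_j),\qquad \psi_j\ge\psi(a_j)/K\ \text{ for some } j \text{ of least margin}.\tag{3}$$

We consider two cases.

*The perceptron.* Here $\psi(a)=1\{a\le0\}$, $\psi_j=\psi(a_j)$ for the first index of least margin, and the other $\psi_j$ vanish. For $K=2$, the isometry $J_{12}$ turns (2) into (1).

*Algorithms of margin type.* These are all rules (2), (3) such that $\psi(a_0)>0$ for some $a_0>0$. They include the hinge rules, for which $\psi(a)=1\{a\le1\}$. They also include softmax (logistic) regression, for which $\psi_j=e^{-a_j}/(1+\sum_le^{-a_l})$ and $\psi(a)=1/(1+e^a)$.

Let $E$ be the orthogonal complement of $c_*$ in the state space, and write

$$c=sc_*+u,\quad u\in E,\qquad \eta_j=c_*^Tz_j>0,\qquad a_j=s\eta_j+u^Tz_j.$$

The component $s$ never decreases. When it is large, only inputs within distance $O(1/s)$ of a boundary cause an appreciable correction. These inputs are described by the finite measure $Q$ on $E$ defined by

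$$\int g\,dQ=\sum_{i\ne j}\|n_{ij}\|^{-1}\int_{F_{ij}}g(J_{ij}\xi)\,p(\xi)\,d\xi.\tag{4}$$

It is symmetric, since $J_{ji}=-J_{ij}$. Inside the boundary layer, $s\eta_j$ is nearly uniformly distributed, so the margin is spread uniformly over the half-line $a>u^Tz$. Taking $s$ steps as the unit of time, we are led to the equation

$$d\tilde u(t)=\gamma\int\psi(a)\,z\,1\{a>\tilde u(t-)^Tz\}\,N(dt,da,dz),\tag{5}$$

where $N$ is a Poisson random measure on $[0,\infty)\times R\times E$ with intensity $dt\,da\,Q(dz)$. We call (5) the jump model. Its generator is

$$\mathcal Lg(u)=\int Q(dz)\int_{u^Tz}^\infty\big[g(u+\gamma\psi(a)z)-g(u)\big]\,da.\tag{6}$$

For the perceptron the point $u=0$ is absorbing, and we put $E_0=E\setminus\{0\}$. For algorithms of margin type we put $E_0=E$.

**Theorem 1.** Equation (5) has a unique solution for every initial point, and exactly one stationary distribution $\nu$ on $E_0$. This distribution has a finite exponential moment.

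Theorem 1 is proved together with Theorem 2.

## 3. The One-Third Law

We write $M$ for expectation and $\nu(g)=\int g\,d\nu$. Define

$$G(u)=3\gamma\int Q(dz)\int_{u^Tz}^\infty(a-u^Tz)\psi(a)\,da,\qquad R(u)=\frac12\int|u^Tz|\,Q(dz),$$

$$\varkappa=\nu(G),\qquad \beta=\varkappa^{-1/3}\nu(R),\qquad \sigma_k=(\varkappa k)^{1/3}.\tag{7}$$

**Theorem 2.** Let $\gamma>0$ be arbitrary, and let $c_0=s_0c_*+u_0$ with $s_0>0$, $u_0\in E_0$. Then $0<\varkappa,\beta<\infty$, and the following hold as $k\to\infty$.

(a) With probability one, $\|c_k\|\sim\sigma_k$, and the number of errors in the first $k$ steps is asymptotic to $\frac32\beta k^{2/3}$.

(b) The finite-dimensional distributions of the process $t\mapsto u_{k+\lfloor t\sigma_k\rfloor}$ converge to those of the stationary solution of (5). In particular, the distribution of $\sigma_k(c_k/\|c_k\|-c_*)$ converges to $\nu$.

(c) The mean probability of error satisfies

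$$M\mathcal E(c_k)\sim\beta k^{-1/3}.\tag{8}$$

The proof occupies Appendices 1 and 2.

**Corollary 1.** For the perceptron, neither $\beta$ nor the limit distribution of $k^{1/3}(c_k/\|c_k\|-c_*)$ depends on $\gamma$.

Indeed, $c_k/\gamma$ is a perceptron with unit step, and the limits do not depend on the initial state.

**Remark 1.** For the two-class perceptron, bounds on the order of the error were known. Baum [2] showed that about $\varepsilon^{-3}$ inputs uniform on a sphere suffice for error $\varepsilon$. For bounded inputs satisfying (II), the inequality of Freund and Schapire [3] gives $O(k^{2/3})$ errors. By [4], order $\varepsilon^{-2}$ corrections are necessary to maintain accuracy $\varepsilon$. These results identify neither constants nor limit distributions.

**Remark 2.** In statistical mechanics, the exponent $1/3$ was derived for the perceptron with normal inputs from the differential equations that arise as $m\to\infty$ with $k/m$ fixed [5, 6]. Kühn, Thelge and Rosenow [7] recently obtained it, in the same limit, for softmax regression with symmetric classes. The picture of a growing aligned component, a bounded residual and thin boundary layers is found in [7]. To our knowledge, the model (5) and the assertions of Theorem 2, which concern fixed dimension and general inputs, are new.

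**Remark 3.** The initial state $c_0=0$ meets the hypotheses after one step, so (a) and (b) hold for it as well. We do not treat noisy labels, inputs without a density, or $m=2$. In the last case our control of the time that the perceptron spends near $u=0$ fails.

## 4. Application of the Model to the Speed of Convergence of Particular Algorithms

We first return to the question of [1]. For algorithm (1), let $k_\varepsilon$ be the first step at which the angle between $c_k$ and $c_*$ is less than $\varepsilon$. Here $E$ is the hyperplane $c_*^\perp\subset R^m$, and $Q$ has density $q(\xi)=p(\xi)+p(-\xi)$. Compute $\nu$ and $\varkappa$ for $\gamma=1$, denote by $\omega$ the volume of the unit ball of $R^{m-1}$, and put

$$D=\frac{3\omega}{m+1}\,\varkappa^{(m-2)/3}\int\|u\|^2q(u)\,\nu(du).$$

**Theorem 3.** Let the angle between $c_0$ and $c_*$ be acute and nonzero. Then $0<D<\infty$ and, for every $\gamma>0$ and $t>0$, as $\varepsilon\to0$,

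$$P\{\varepsilon^{3(m-1)/(m+1)}k_\varepsilon>t\}\to\exp\big(-Dt^{(m+1)/3}\big),\tag{9}$$

$$Mk_\varepsilon\sim\Gamma\Big(\frac{m+4}{m+1}\Big)D^{-3/(m+1)}\,\varepsilon^{-3(m-1)/(m+1)}.\tag{10}$$

The proof is given in Appendix 3.

Thus the logarithmic law of the deterministic model eventually gives way to a power law, which no choice of constant step can alter. The exponent equals $3/2$ for $m=3$ and increases to $3$ with the dimension. It is smaller than the exponent $3$ suggested by (8) because a single correction can land unusually close to the ray of $c_*$.

We next evaluate the constants of Theorem 2 in two limiting cases.

**Theorem 4.** (a) For algorithm (1) with standard normal inputs,

$$\beta\le\frac1\pi\Big(\frac{2m}3\Big)^{1/3},\tag{11}$$

and the ratio of the two sides tends to one as $m\to\infty$.

(b) Consider an algorithm of margin type with $\psi$ continuous at zero. As $\gamma\to0$, the distribution of $u/\sqrt\gamma$ under $\nu$ tends to the centered normal law on $E$ with covariance $\tau^2I$, where $\tau^2=\int_0^\infty\psi^2da\,/\,(2\psi(0))$. Moreover,

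$$\varkappa\sim3\gamma\,Q(E)\int_0^\infty a\psi(a)\,da,\qquad \nu(R)\sim\tau\sqrt{\frac{\gamma}{2\pi}}\int\|z\|\,Q(dz).\tag{12}$$

The proof is given in Appendix 4.

Part (a) recovers the formula $0.28\,(m/k)^{1/3}$ of [5, 6] with the limits taken in the opposite order. Part (b) shows that a Gaussian description, as in the stochastic model of [1], reappears for margin algorithms with a small step. The limit is isotropic whatever the input density, with $\tau^2=\ln2-\frac12$ for softmax and $\tau^2=\frac12$ for the hinge. By (12), $\beta$ is then asymptotically proportional to $\gamma^{1/6}$. Reducing the step therefore helps these algorithms, though slowly, whereas by Corollary 1 it does not help the perceptron.

## APPENDIX 1

Only states with $s\ge s_0$ occur. The letters $C$ and $\delta$ denote positive constants, which may change from line to line but do not depend on $k$ or on the current state. The symbols $M_c$, $P_c$ refer to one step from $c$; a prime marks the new value of a quantity and $\Delta$ its increment. Put

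$$b_j=s\eta_j,\qquad \rho=\min(1,\|u\|/s).$$

The cone $F_{ij}$ is open in $H_{ij}$. It is nonempty exactly when $[w_i,w_j]$ is an edge of the polytope (for $K=2$, the segment itself). For edges put $E_{ij}=J_{ij}H_{ij}\subset E$.

**Lemma 1.** The subspaces $E_{ij}$ span $E$. Two of them whose edges share a vertex are not orthogonal.

*Proof.* We use a classical argument on indecomposable polytopes [8]. If a state $(v_1,\dots,v_K)$ is orthogonal to all $E_{ij}$, then $v_i-v_j=\lambda_{ij}(w_i-w_j)$ on every edge. Summing around a triangular face shows that its three coefficients coincide. Any two edges are joined by a chain of two-dimensional faces, so all the coefficients coincide and the state is a multiple of $c_*$.

For the second assertion, take a nonzero $\xi\in H_{ij}\cap H_{il}$, which exists because $m\ge3$. Then $(J_{ij}\xi)^TJ_{il}\xi=\|\xi\|^2/2$. ∎

**Lemma 2.** For $n=0,1,\dots$,

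$$sM_c\sum_j\psi(a_j)\,b_j^n\,e^{\alpha\|\varphi\|/2}\le C_n(1+\|u\|)^{n+1},\tag{A.1}$$

$$M_c\big[e^{\alpha\|\varphi\|/2};\ \min a_j\le0\big]\le C\rho,\qquad P_c\{\min a_j\le-\delta\|u\|,\ \min\eta_j\ge\delta\rho\}\ge\delta\rho.\tag{A.2}$$

For the perceptron with $u\ne0$,

$$P_c\{\|u'\|\le r\mid\text{correction}\}\le Cr^2.\tag{A.3}$$

Finally, if $g$ is bounded and Lipschitz, then as $s\to\infty$, uniformly for bounded $u$,

$$sM_c\Delta g(u)\to\mathcal Lg(u),\qquad M_c\Delta(s^3)\to G(u),\qquad s\mathcal E(c)\to R(u).\tag{A.4}$$

*Proof.* On the event $y=i$, fix $j$ and write $\varphi=\xi+\eta_jn_{ij}/\|n_{ij}\|^2$ with $\xi\in H_{ij}$. Then $d\varphi=d\xi\,db_j/(s\|n_{ij}\|)$ and $\|\xi\|\le\|\varphi\|$. Since $a_j\ge b_j-\|u\|\|\varphi\|$,

$$\psi(a_j)\le C\exp(\alpha\|\varphi\|/4-\theta b_j),\qquad\theta=\alpha/(4+4\|u\|).\tag{A.5}$$

The indicator of $a_j\le0$ obeys the same bound with $\theta=\alpha/(4\|u\|)$. Integration gives (A.1). It also gives the first inequality of (A.2), whose left side is in any case bounded.

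By Lemma 1 and the identity $J_{ji}=-J_{ij}$, for each $u\ne0$ there are $i,j$ and $\xi\in F_{ij}$ with $u^TJ_{ij}\xi<0$. By compactness of the unit sphere, there are finitely many closed balls in the cones $F_{ij}$, lying in an open neighborhood of the origin where $p$ is bounded below, such that for every $u$ the inequality $u^TJ_{ij}\xi\le-2\delta\|u\|$ holds on one of them. Take $\xi$ in that ball and $\delta'\rho\le\eta_j\le2\delta'\rho$, with $\delta'$ small. Then $y=i$, $a_j\le-\delta\|u\|$, and the other $\eta_l$ are bounded below. This proves the second inequality of (A.2).

After a perceptron correction of type $(i,j)$, the projection of $u'$ on $E_{ij}$ is a fixed vector plus $\gamma J_{ij}\xi$. Hence $\|u'\|\le r$ confines $\xi$ to a ball of radius $r/\gamma$. By the bound on the indicator, such a correction has probability at most $Cr^{m-1}\rho$. With (A.2) and $m\ge3$, this gives (A.3).

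To prove (A.4), let $s\to\infty$ while $u$ converges. No three vertices are collinear, so $n_{il}^T\xi\ne0$ for almost every $\xi\in H_{ij}$ and all $l\ne i,j$. For almost every $(\xi,b_j)$, therefore,

$$1\{y=i\}\,p(\varphi)\to1_{F_{ij}}(\xi)\,p(\xi),\qquad z_j\to J_{ij}\xi,\qquad\psi(a_j)\to\psi(b_j+u^TJ_{ij}\xi),$$

and on $F_{ij}$ the other margins tend to $+\infty$. By (3), $\psi_j$ has the same limit there as $\psi(a_j)$.

Let $\Pi$ be the projection on $E$. Again by (3), $\Delta g$ differs from $\sum_j[g(u+\gamma\psi(a_j)\Pi z_j)-g(u)]$ by at most $C\|\varphi\|\sum_{j\ne l}\min(\psi(a_j),\psi(a_l))$. Dominated convergence, based on (A.5), now gives the first limit. With inclusion and exclusion it gives the third. It also gives $3s^2M_c\Delta s\to G(u)$. The remaining terms of $M_c\Delta(s^3)$ tend to zero, because (A.1) implies

$$M_c(\Delta s)^n\le C_n(1+\|u\|)^{n+1}s^{-n-1},\qquad n\ge1.\tag{A.6}$$

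This completes the proof. ∎

In particular, $\delta\rho\le\mathcal E(c)\le C\rho$.

**Lemma 3.** For every sufficiently small $\lambda>0$, the function $V(u)=e^{\lambda\|u\|}$ satisfies

$$sM_c\Delta V\le C-\delta V.\tag{A.7}$$

For the perceptron, with $V_0(u)=\|u\|^{-1.1}$, we also have

$$M_c[V(u')\mid\text{correction}]\le(1-\delta)V(u)+C,\tag{A.8}$$

$$sM_c\Delta V_0\le C\|u\|-\delta\|u\|^{-0.1}1\{\|u\|\le1\},\qquad sM_c|\Delta V_0|^{7/4}\le C(\|u\|+\|u\|^{-0.925}).\tag{A.9}$$

*Proof.* Let $\lambda\gamma K\le\alpha/4$ and $\|u\|\ge1$. Since $\Delta\|u\|\le(u^T\Delta u+\|\Delta u\|^2/2)/\|u\|$,

$$\frac{M_c\Delta V}{V}\le\frac{\lambda}{\|u\|}M_cu^T\Delta u+\Big(\frac\lambda{\|u\|}+\lambda^2\Big)M_c\|\Delta u\|^2e^{\lambda\|\Delta u\|}.$$

The last expectation is at most $C\rho$, by (A.1) and (II).

In the sum $u^T\Delta u=\gamma\sum_j\psi_ju^Tz_j$, a positive term is at most $Ce^{-\alpha b_j}$, whose mean is at most $C\min(1,1/s)\le C\rho$. Since $u^Tz_j\le a_j$, conditions (3) and (A.2) show that the negative terms have total mean at most $-\delta\rho\|u\|$. Hence $M_c\Delta V\le-\delta\rho V$ when $\lambda$ is small and $\|u\|$ exceeds some constant $r$. For $\|u\|\le r$, (A.1) gives $sM_c|\Delta V|\le C$. This proves (A.7).

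For the perceptron, divide by the probability $\mathcal E(c)$ of a correction, and use (A.2) when $\|u\|\le r$. This gives (A.8). By (A.3), the conditional moments of $1/\|u'\|$ of every order below two are bounded. Together with $\delta\rho\le\mathcal E(c)\le C\rho$, this gives (A.9). ∎

**Lemma 4.** For all $k\ge1$ and $x\ge1$,

$$P\{s_k<k^{1/3}/x\}\le Cx^{-3},\qquad P\{s_k>xk^{1/3}\}\le Cx^{-2},\qquad P\{\|u_k\|>x\}\le Ce^{-\delta x}.$$

*Proof.* Put $W=V+V_0$ for the perceptron and $W=V$ otherwise. By Lemma 3, $sM_c\Delta W$ is bounded above, and is at most $-1$ outside a compact set $\mathcal K\subset E_0$.

On $\mathcal K$ we have $P_c\{\Delta(s^2)\ge\delta\}\ge\delta/s$. For the perceptron this follows from (A.2). For a margin algorithm, take $\xi$ in a fixed closed ball of some $F_{ij}$ near the origin, and $\delta'\le b_j\le2\delta'$. These can be chosen so that $a_j\le a_0$ and all $\eta_l\ge\delta'/s$; then (3) applies.

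Consequently, for small $\epsilon>0$, the process

$$X_k=\sum_{i<k}\min(1,s_{i+1}^2-s_i^2)-\epsilon W(u_k)$$

has conditional mean increments at least $\delta/s_k$. Let $T$ be the first step at which $s_k$ exceeds a level $S\ge s_0$. Since $X_{T\wedge k}\le S^2+1$, optional stopping gives $MT\le CS^3$. Markov's inequality now proves the first estimate.

By (A.6) and (A.7), $sM_c\Delta(s^2+C'V)\le C$ for a large constant $C'$. Hence

$$M[s_k^2+V(u_k)]\le C+C\sum_{i<k}Ms_i^{-1}\le Ck^{2/3},$$

which proves the second estimate.

For the third, let $I_i$ be the indicator that $k^{1/3}/x\le s_l\le xk^{1/3}$ for all $l$ with $k/2\le l\le i$. By monotonicity of $s$, $P\{I_k=0\}\le Cx^{-2}$. By (A.7), for $i\ge k/2$ the numbers $Y_i=MI_iV(u_i)$ satisfy

$$Y_{i+1}\le(1-\delta x^{-1}k^{-1/3})Y_i+Cxk^{-1/3}.$$

Thus $Y_k\le Ck^{2/3}\exp(-\delta k^{2/3}/x)+Cx^2\le Cx^2$, and $P\{V(u_k)>x^4\}\le Cx^{-2}$. ∎

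## APPENDIX 2

**Lemma 5.** Equation (5) has a unique solution, and $M\|\tilde u(t)\|^2\le e^{Ct}(1+\|\tilde u(0)\|^2)$. Solutions started at $u$ and $v$ and driven by the same $N$ satisfy

$$P\{\tilde u(t)-\tilde v(t)\ne u-v\}\le Ct\|u-v\|.\tag{A.10}$$

*Proof.* While $\|\tilde u\|\le r$, the points of $N$ with $a<-r\|z\|$ are rejected by the indicator in (5). Those with $a>r\|z\|$ are accepted, and their jumps are absolutely summable on finite intervals. The remaining points arrive at a finite rate. This determines the solution until it leaves the ball. The bound $\mathcal L\|u\|^2\le C(1+\|u\|^2)$ excludes explosion and gives the moment estimate.

The difference of two solutions stays constant until a point arrives with $a$ between $\tilde u^Tz$ and $\tilde v^Tz$. Such points have rate $\int|(u-v)^Tz|\,Q(dz)$. ∎

Let $P_t$ be the transition semigroup, and BL the space of bounded Lipschitz functions. By (A.10), $P_t$ acts on BL with norm bounded on finite intervals of $t$. For $g$ in a bounded subset of BL, we have $|\mathcal Lg(u)|\le C(1+\|u\|)$ and

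$$|\mathcal Lg(u)-\mathcal Lg(v)|\le C\|u-v\|+C\int Q(dz)\int_{u^Tz}^\infty\min(\|u-v\|,\psi(a)\|z\|)\,da.$$

The functions $\mathcal Lg$ are therefore equicontinuous on balls. Compensating the jumps gives $P_hg-g=\int_0^hP_r\mathcal Lg\,dr$.

**Lemma 6.** For every compact $\mathcal K\subset E_0$ there is $\delta>0$ such that, for all $u,v\in\mathcal K$, the measures $P_1(u,\cdot)$ and $P_1(v,\cdot)$ have a common part of mass at least $\delta$.

*Proof.* Let $f_u$ be the density of the absolutely continuous part of $P_1(u,\cdot)$. By (A.10) and continuity of translation, the map $u\mapsto f_u$ is continuous into $L^1$. It therefore suffices to show that, for each $u\in E_0$, $f_u>0$ almost everywhere on some ball about zero.

*Margin type.* Put $r=\|u\|+1$. Call a point of $N$ small if $a_0/2\le a\le a_0$ and $\|z\|\le\delta$, where $r\delta<a_0/2$. Small points are accepted throughout the ball of radius $r$. Their jumps have positive density, relative to $E_{ij}$, near the vertex of each cone $\pm J_{ij}F_{ij}$.

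Two jumps from opposite cones give a displacement with positive density near zero in $E_{ij}$. By Lemma 1, one such pair for each edge does the same in $E$. Repeating this, the walk formed by the small points can follow the segment from $u$ to $0$ within distance $1/2$, and end with positive density on a ball of some radius $2t<1$ about zero.

Independently, and with positive probability, no point with $|a|\le r\|z\|$ arrives before time $1$, and the other points with $a>r\|z\|$ give jumps of total length less than $t$. Hence $f_u>0$ almost everywhere on the ball of radius $t$.

*The perceptron.* Here jumps $\gamma z$ occur with intensity $(u^Tz)_-Q(dz)$, where $x_-=\max(-x,0)$. The total rate is finite, and zero is never hit. Any finite sequence of jumps can be completed by time $1$, so we need only consider the jump chain.

As in Lemma 2, for each $u\neq0$ there is an open subcone of some $J_{ij}F_{ij}$ on which $u^Tz\le-\delta\|u\|\|z\|$. While $\|u\|\ge\epsilon$, suitably short jumps in this subcone reduce $\|u\|^2$ by at least a fixed amount. Thus every neighborhood of zero can be reached.

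For each edge fix a small ball $B\subset J_{ij}F_{ij}$ on which $Q$ has positive density and the products $z^Tz'$, $z,z'\in B$, are bounded below by a positive constant. Suppose that $u$ lies in a sufficiently small fixed neighborhood of zero and is not orthogonal to $E_{ij}$. For almost every $z\in B$, one of the jumps $\pm\gamma z$ is possible. After it, every opposite jump $\mp\gamma z'$ with $z'\in B$ is possible. The net displacement has positive density on a ball about zero in $E_{ij}$, whose radius does not depend on $u$.

By Lemma 1, the subspaces can be ordered so that the first is not orthogonal to $u$ and each later one is not orthogonal to some earlier one. Make small displacements in this order. Almost surely, the current point is not orthogonal to the next subspace. Since the subspaces span $E$, the total displacement has positive density on a ball of $E$ of fixed radius. Starting close enough to zero gives the assertion. ∎

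**Lemma 7.** (a) Let $\mu_t$ be measures on $E$, with bounded masses and second moments, such that

$$\mu_t(g)-\mu_r(g)=\int_r^t\mu_v(\mathcal Lg)\,dv,\qquad g\in\mathrm{BL}.\tag{A.11}$$

Then $\mu_t=\mu_rP_{t-r}$ for $r\le t$.

(b) There is at most one family of probability measures $(\mu_t)_{t\le0}$ that is tight in $E_0$ and satisfies $\mu_t=\mu_rP_{t-r}$.

*Proof.* (a) Fix $t$ and put $g_v=P_{t-v}g$. Then

$$\mu_{v+h}(g_{v+h})-\mu_v(g_v)=\int_0^h(\mu_{v+x}-\mu_vP_x)(\mathcal Lg_{v+h})\,dx.$$

The two measures on the right are within $O(h)$ of each other in the norm dual to BL, and they have bounded second moments. By equicontinuity and linear growth of $\mathcal Lg_{v+h}$, the right side is $o(h)$, uniformly in $v$. Summing over a partition of $[r,t]$ proves (a).

(b) For two such families, the mass $d(t)$ of the positive part of their difference is nonincreasing. Suppose $d(t_0)=d>0$. Choose a compact $\mathcal K\subset E_0$ outside which all the measures have mass at most $d/2$. For $t\le t_0$, both the positive and the negative part have mass at least $d/2$ in $\mathcal K$. Lemma 6 gives $d(t+1)\le d(t)-\delta d/2$ for all $t\le t_0-1$, contradicting $d(t)\le1$. ∎

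**Proof of Theorems 1 and 2.** *Time averages.* We use the method of occupation measures [9]. By Lemma 4, monotonicity of $s_k$ and the Borel–Cantelli lemma, almost surely

$$\|u_k\|\le C\ln k\ \text{ for large }k,\qquad s_k\le k^{1/3+o(1)}.$$

For the perceptron, (A.3) likewise gives $\min_{i\le k}\|u_i\|\ge k^{-1/2-o(1)}$.

Suppose that a function $g$ satisfies, almost surely, $g(u_k)=O(k^{0.6})$ and $s_kM_{c_k}|\Delta g|^{7/4}=O(k^{0.48})$. We claim that

$$\frac1k\sum_{i<k}s_iM_{c_i}\Delta g\to0\quad\text{almost surely}.\tag{A.12}$$

Indeed, summation by parts bounds the absolute value of $\sum_{i<k}s_i[g(u_{i+1})-g(u_i)]$ by $2s_k\max_{i\le k}|g(u_i)|=o(k)$. This sum differs from the sum in (A.12) by a martingale. By Chow's theorem [10, Theorem 2.18], a martingale with increments $d_k$ is $o(k)$ on the event where $\sum k^{-r}M(|d_k|^r\mid\text{past})<\infty$, for any fixed $r\in[1,2]$. With $r=7/4$, the terms of this series are at most $k^{-1.02+o(1)}$. This proves (A.12).

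The claim applies to $g\in\mathrm{BL}$, by (A.1). It applies to $V$, once $\lambda$ is so small that $V(u_k)=O(k^{0.1})$. For the perceptron it applies to $V_0$, by (A.9). Let $\nu_k$ be the empirical distribution of $u_0,\dots,u_{k-1}$. From (A.7) and (A.9) we obtain

$$\limsup_k\nu_k(V)\le C,\qquad\text{and, for the perceptron,}\quad\limsup_k\nu_k(\|u\|^{-0.1})\le C.\tag{A.13}$$

Thus $(\nu_k)$ is almost surely tight in $E_0$, and polynomials are uniformly integrable with respect to it.

By Lemma 4, $s_k\to\infty$. Apply (A.12) and (A.4) to a countable family that is dense, for locally uniform convergence, in each ball of BL. Almost surely, every limit point $\nu$ of $(\nu_k)$ then satisfies $\nu(\mathcal Lg)=0$ for all $g\in\mathrm{BL}$. By Lemma 7, it is the unique stationary distribution on $E_0$, and $\nu(V)\le C$. With Lemma 5, this proves Theorem 1. It also shows that $\nu_k\to\nu$ almost surely. Since $G$ and $R$ are positive on $E_0$ and grow polynomially, $0<\varkappa,\beta<\infty$.

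*Assertion (a).* By (A.6),

$$M_c\Delta(s^3)\le C(1+\|u\|)^4,\qquad M_c[\Delta(s^3)]^2\le Cs(1+\|u\|)^7.$$

The martingale part of $s_k^3$ is therefore $o(k)$. By (A.4) and (A.13), $s_k^3/k\to\nu(G)=\varkappa$, and so $\|c_k\|\sim s_k\sim\sigma_k$.

In the same way, the arithmetic means of $s_i\mathcal E(c_i)$ tend to $\nu(R)$. Summation by parts gives $\sum_{i<k}\mathcal E(c_i)\sim\frac32\beta k^{2/3}$. By Lévy's conditional form of the Borel–Cantelli lemma, the number of errors is asymptotic to this sum.

*Assertion (b).* We first show that, for the perceptron and $0<\epsilon\le1$,

$$\limsup_kP\{\|u_k\|\le\epsilon\}\le C\epsilon.\tag{A.14}$$

By (a), with probability tending to one, $\sigma_k/2\le s_i\le2\sigma_k$ for $k/2\le i\le k$, and a correction occurs in this interval. Decompose this event according to the time $i$ of the last correction.

By Lemma 4, a correction at time $i$ with $s_{i-1}\ge\sigma_k/2$ has probability at most $C/\sigma_k$. Given it, $\|u_i\|$ has distribution function at most $Cr^2$. If $\|u_i\|=r\le1$ and $s_i\le2\sigma_k$, the probability of no further correction up to time $k$ is at most $\exp(-\delta r(k-i)/\sigma_k)$, which decreases in $r$. Consequently

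$$P\{\|u_k\|\le\epsilon\}\le o(1)+\frac C{\sigma_k}\int_0^\epsilon r\sum_{l\ge0}e^{-\delta rl/\sigma_k}\,dr\le o(1)+C\epsilon.$$

Now, in either case, let $\mu_t^k$ be the distribution of $u_i$ for $i=k+\lfloor t\sigma_k\rfloor$. For $g\in\mathrm{BL}$,

$$M\big|\sigma_kM_{c_i}\Delta g-\mathcal Lg(u_i)\big|\to0$$

uniformly for bounded $t$. Indeed, the expression tends to zero in probability by (a) and (A.4), and it is bounded in $L^2$ by (A.1) and Lemma 4.

The measures $\mu_t^k$ are thus tight and asymptotically equicontinuous in $t$, and each subsequential limit satisfies (A.11). By Lemma 4 and (A.14), the limit family has bounded second moments and is tight in $E_0$. Lemma 7 identifies it with the constant family $\nu$.

The same calculation applies after multiplying by a bounded nonnegative continuous function of finitely many earlier values of the process. By Lemma 7(a), the limits of these weighted distributions also evolve under $P_t$. Induction on the number of time points gives convergence of the finite-dimensional distributions. The last statement of (b) follows from $c/\|c\|-c_*=u/s+O(\|u\|^2/s^2)$.

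*Assertion (c).* By (a), (b) and (A.4), $\sigma_k\mathcal E(c_k)$ converges in distribution to $R(u)$, where $u$ has law $\nu$. It is at most $C\sigma_k\|u_k\|/s_k$, which is bounded in $L^2$ by Lemma 4. Hence the means converge. ∎

## APPENDIX 3

**Proof of Theorem 3.** By scaling we take $\gamma=1$. Put $d=m-1$. Since $\tan\varepsilon\sim\varepsilon$, we may define $k_\varepsilon$ by the inequality $\|u_k\|<\varepsilon s_k$. The vector $y\varphi=\xi+\eta c_*$ has density $q(\xi+\eta c_*)$ on $\eta>0$, where $q(\varphi)=p(\varphi)+p(-\varphi)$.

The identity $\nu(\mathcal Lg)=0$ says that $R(u)\nu(du)$ is invariant for the jump chain. Hence $\nu$ is absolutely continuous. By the proof of Lemma 6, it charges every neighborhood of zero. Thus $0<D<\infty$.

*The limit distribution.* Let $h(c)$ be the probability that the next step makes a correction with $\|u'\|<\varepsilon s'$. Substituting $r=\varepsilon s$, $\xi=-u+rv$, $\eta=b/s$, we obtain $h(c)=r^ds^{-1}\Phi(u,1/s,r)$, where

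$$\Phi=\int_E dv\int_0^{(\|u\|^2-ru^Tv)_+}q(-u+rv+bc_*/s)\,1\{\|v\|<1+b/s^2\}\,db.$$

If $\|u\|\le s$, $\varepsilon\le1/2$ and $r\le1$, then $\|v\|\le4$ on the domain of integration, and $\Phi\le C(1+\|u\|^2)$. In this range, $\Phi$ extends continuously to $(u,0,0)$, with value $\omega\|u\|^2q(u)$, whenever $p$ is continuous at $\pm u$. This holds for $\nu$-almost every $u$.

Let $n=\lfloor t\varepsilon^{-3d/(d+2)}\rfloor$. Almost surely $\varepsilon s_n\to0$, and $\|u_i\|>s_i$ for only finitely many $i$; for each of these, $h(c_i)\to0$. Give the point $(u_i,1/s_i,\varepsilon s_i)$, $i<n$, a weight proportional to $s_i^{d-1}$. By Appendix 2 and summation by parts, the resulting probability measures converge to the law of $(u,0,0)$ under $\nu$, with bounded integrals of $V$. Therefore, almost surely,

$$\sum_{i<n}h(c_i)\sim\varepsilon^d\,\omega\,\nu(\|u\|^2q)\sum_{i<n}(\varkappa i)^{(d-1)/3}\to Dt^{(d+2)/3}.\tag{A.15}$$

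The limit is continuous in $t$, so also $\max_{i<n}h(c_i)\to0$.

The angle changes only at corrections. Consider, for small $\varepsilon$, the process $1\{k_\varepsilon>k\}\prod_{i<k}(1-h(c_i))^{-1}$. Stop it at the first $k$ for which $h(c_k)>1/2$ or $\sum_{i\le k}h(c_i)>Dt^{(d+2)/3}+1$. The stopped process is a martingale with mean one, bounded uniformly in $\varepsilon$. With probability tending to one it is not stopped before $n$, and by (A.15) the product tends to $\exp(Dt^{(d+2)/3})$. This proves (9).

*The mean.* It remains to prove uniform integrability. Let $T_n$ be the time of the $n$-th correction, and $(v_n,S_n)$ the value of $(u,s)$ after it. By (A.8) and (A.3), the quantities $MV(v_n)$ and $M\|v_n\|^{-7/4}$ are bounded in $n$.

At a correction, $s^2$ increases by $2b+b^2/s^2$, where $b=s\eta\le\|u\|\|\varphi\|$. By (A.2), each moment of $S_n^2/(n+1)$ is therefore bounded. Given the past, $T_{n+1}-T_n$ is geometric with mean at most $C(1+S_n/\|v_n\|)$. The Hölder and Minkowski inequalities yield

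$$(MT_n^{3/2})^{2/3}\le Cn^{3/2}.\tag{A.16}$$

Choose $t_0$ so that $p$ is bounded below on the ball of radius $8t_0$. Given a correction, $(\xi,b)$ has density at least $\delta/\|u\|$ on the set

$$\|\xi\|\le4t_0,\qquad 0<b<\min\big((u^T\xi)_-,\,t_0s_0\big).\tag{A.17}$$

Let $\mathcal A=\{t_0\le\|u\|\le2t_0\}$, and let $u$ range over a fixed bounded set. If $\|u\|>2t_0$, then (A.17) shows that a correction reduces $\|u\|$ by at least $t_0/2$ with probability bounded below. If $\|u\|\le2t_0$, then with probability bounded below it lands within $t_0/2$ of $-\frac32t_0u/\|u\|$, and hence in $\mathcal A$. Together with (A.8), this bounds a conditional exponential moment of the number of corrections before the first visit to $\mathcal A$, and between successive visits.

At each visit, (A.17) gives two further bounds for the next correction. It increases $s^2$ by at least $\delta$ with probability at least $\delta$. It attains accuracy $\varepsilon$ with probability at least $\delta\min(1,\varepsilon s)^d$.

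Thus, outside an event of probability $Ce^{-\delta n}$, we have $s^2\ge\delta n$ after $n$ visits, and $2n+1$ visits require at most $Cn$ corrections. Applying the second bound to the last $n$ of $2n$ visits, we find that the number $n_\varepsilon$ of corrections up to time $k_\varepsilon$ satisfies

$$P\{n_\varepsilon>Cn\}\le Ce^{-\delta n}+\exp\big(-\delta n\min(1,\varepsilon^2n)^{d/2}\big).$$

With $L=\varepsilon^{-2d/(d+2)}$, this gives $P\{n_\varepsilon>xL\}\le Ce^{-\delta x}$. By (A.16), for $x\ge1$,

$$P\{k_\varepsilon>xL^{3/2}\}\le P\{n_\varepsilon>x^{1/9}L\}+P\{T_{\lceil x^{1/9}L\rceil}>xL^{3/2}\}\le Cx^{-5/4}.$$

Hence $k_\varepsilon/L^{3/2}$ is uniformly integrable, and (10) follows by integrating (9). ∎

## APPENDIX 4

**Proof of Theorem 4.** (a) Take $\gamma=1$. The measure $Q$ is $\sqrt{2/\pi}$ times the standard normal law on $E$. Hence $R(u)=\|u\|/\pi$ and $G(u)=\frac34\sqrt{2/\pi}\,\|u\|^2$. Put $m_l=\nu(\|u\|^l)$.

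Let $v$ have the stationary law $\|u\|\nu(du)/m_1$ of the jump chain, and let $v'$ be the next state. Then

$$\|v'\|^2=(\|v\|-\zeta)^2+\chi^2,$$

where $v,\zeta,\chi$ are independent, $\zeta$ has density $xe^{-x^2/2}$ on $x>0$, and $\chi^2$ is chi-squared with $m-2$ degrees of freedom. We have $M\zeta=\sqrt{\pi/2}$ and $M\zeta^2=2$. Taking expectations gives $m_2/m_1=M\|v\|=r$, where $r=m/\sqrt{2\pi}$. Substitution in (7) yields

$$\beta^3=\frac{2m}{3\pi^3}\Big(\frac{m_1}r\Big)^2.$$

Since $m_1^2\le m_2$, we have $m_1\le r$, which is (11).

In the other direction, $\|v'\|-(\|v\|-\zeta)\ge\chi^2/(2\|v'\|)$, so that $M(\chi^2/\|v'\|)\le\sqrt{2\pi}$. Also $\|v'\|\ge\chi$. For fixed $0<\epsilon<1$, therefore,

$$\frac1{m_1}=M\frac1{\|v'\|}\le\frac1{(1-\epsilon)r}+M\big[\chi^{-1};\ \chi^2<(1-\epsilon)m\big].$$

The last term is exponentially small in $m$. Hence $m_1/r\to1$.

(b) In this part the constants do not depend on $\gamma\le1$. The matrix $\Sigma=\int zz^TQ(dz)$ is positive definite on $E$ by Lemma 1. By truncation, the identity $\nu(\mathcal Lg)=0$ extends to $g=\|u\|^2$. Symmetry of $Q$ gives

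$$\mathcal L\|u\|^2\le-\gamma\int|u^Tz|\int_{-|u^Tz|}^{|u^Tz|}\psi(a)\,da\,Q(dz)+C\gamma^2(1+\|u\|)\le-\gamma\psi(0)\,u^T\Sigma u+C\gamma^2(1+\|u\|).$$

Thus $\nu(\|u\|^2)\le C\gamma$, and the laws of $v=u/\sqrt\gamma$ have bounded second moments.

For $g=\exp(i\theta^Tv)$, Taylor's formula and symmetry of $Q$ give

$$\gamma^{-1}\mathcal Lg\to-\psi(0)\big(i\theta^T\Sigma v+\tau^2\theta^T\Sigma\theta\big)g$$

locally uniformly in $v$, with a bound $C(1+\|v\|)$. The characteristic function $f$ of any limit law therefore satisfies $\theta^T\Sigma(\nabla f+\tau^2\theta f)=0$. So $f(\theta)e^{\tau^2\|\theta\|^2/2}$ is constant along the solutions of $d\theta/dt=-\Sigma\theta$. All these solutions tend to zero, and hence $f(\theta)=e^{-\tau^2\|\theta\|^2/2}$.

Finally, $|G(u)-G(0)|\le C\gamma(\|u\|+\|u\|^2)$, which gives the first relation in (12). The second follows from homogeneity of $R$ and the bound on second moments. ∎

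## LITERATURE CITED

1. D. P. Derevitskii and A. L. Fradkov, "Two models for analyzing the dynamics of adaptation algorithms," Avtomat. i Telemekhan., No. 1, 67–75 (1974).
2. E. B. Baum, "The perceptron algorithm is fast for nonmalicious distributions," Neural Computation, 2 (1990).
3. Y. Freund and R. E. Schapire, "Large margin classification using the perceptron algorithm," Machine Learning, 37 (1999).
4. S. Dasgupta, A. T. Kalai, and C. Monteleoni, "Analysis of perceptron-based active learning," J. Machine Learning Research, 10 (2009).
5. M. Biehl and P. Riegler, "On-line learning with a perceptron," Europhys. Lett., 28 (1994).
6. A. Engel and C. Van den Broeck, Statistical Mechanics of Learning, Cambridge University Press (2001).
7. M. Kühn, Y. Thelge, and B. Rosenow, "A boundary-layer mechanism for one-third scaling in online softmax classification," arXiv:2605.22341 (2026).
8. G. C. Shephard, "Decomposable convex polyhedra," Mathematika, 10 (1963).
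9. T. G. Kurtz, "Averaging for martingale problems and stochastic approximation," in: Applied Stochastic Analysis, Springer (1992).
10. P. Hall and C. C. Heyde, Martingale Limit Theory and Its Application, Academic Press (1980).
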